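# Averaged Self-Exploration: Optimal Guarantees at Every Iteration of Online Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In online alignment, a language model collects its own preference data, so every policy visited during training also answers prompts. The guarantee for Self-Exploring Language Models (SELM; Zhang et al., 2024) controls only the total loss of these policies. Its regret is $O(\sqrt{\kappa dT\log(|\Pi|/\delta)})$, where $d$ is the preference-based generalized eluder coefficient of the policy class $\Pi$ and $\kappa$ measures the saturation of the preference model. We strengthen this to a guarantee for each policy separately. Our algorithm samples a candidate from a Gibbs distribution of the SELM objective and deploys a weighted average of all candidates so far. Under the same assumptions, with probability $1-\delta$, the policy deployed at iteration $t$ is $O(\sqrt{\kappa d\log(|\Pi|/\delta)/t})$-optimal for all $t$ simultaneously. Summing over $t$ recovers the regret bound with no extra logarithm. The rate is optimal in $d$, $\log|\Pi|$ and $t$, and every method that deploys single members of $\Pi$, including SELM, is exponentially worse in $\log|\Pi|$. For classes of bounded eluder dimension, a second algorithm attains the rate $\tilde O(1/t)$ at every iteration, which strengthens the logarithmic regret bounds proved since SELM.

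## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) aligns a Large Language Model (LLM) using comparisons between responses. When the comparisons are gathered online, the model can seek out responses that a fixed dataset would miss. SELM (Zhang et al., 2024) does this by adding an optimism term to the loss of Direct Preference Optimization (DPO; Rafailov et al., 2023). Its main theorem bounds the regret after $T$ iterations by a multiple of $\sqrt T$.

Regret says little about the model in service at a given moment. An optimistic learner may switch to a poor policy late in training, as long as it does so rarely. The online-to-batch conversion produces a good policy, but that policy is not the one collecting the data. Serving it on most prompts and exploring on a fraction $p$ gives an error bound of order $p+(pt)^{-1/2}$, which is at best $t^{-1/3}$.

We show that this loss can be avoided. At iteration $t$, draw a candidate $\rho_t$ with probability exponential in its SELM objective, and deploy

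$$
\pi_t=\frac{\sum_{s\le t}\lambda_s\rho_s}{\sum_{s\le t}\lambda_s},\qquad \lambda_s\approx s^{-1/2}. \tag{1}
$$

The newest candidate then answers only about a $1/t$ fraction of prompts, which might seem too little to test it. However, the complexity measure in the SELM theorem charges a candidate for its errors on the responses of *earlier* candidates. Those are the responses that (1) generates.

We call this algorithm *Averaged Self-Exploration* and prove four results.

- Under the hypotheses of the SELM theorem, every deployed policy has error $O(t^{-1/2})$. All drops in value after iteration $t$ also sum to $O(t^{-1/2})$ (Theorem 5.3).
- With bounded eluder dimension, as for log-linear policies, a second algorithm has error $\tilde O(1/t)$ at every iteration (Theorem 5.4).
- Without this stronger assumption, the rate of Theorem 5.3 is optimal up to a constant when the reward range is bounded (Theorem 5.5).
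- No algorithm that deploys single members of the policy class attains that rate (Theorem 5.6).

## 2 Related Work

**Exploration in Online Alignment.** SELM, XPO (Xie et al., 2024) and VPO (Cen et al., 2024) bias the DPO loss toward policies that claim a high value. The SELM analysis follows Xie et al. (2024) and uses a preference version of the generalized eluder coefficient (GEC) of Zhong et al. (2022). These results concern regret or a policy selected after training. Chen et al. (2025), Li and Yan (2025) and Zhang et al. (2026) reduce the dependence on the reward range in related settings. We do not address that dependence.

**Fast Rates.** Zhao et al. (2025) proved logarithmic regret for KL-regularized bandits under an eluder condition. Fast rates for preference feedback and other regularizers appear in Wu et al. (2025, 2026), Lee et al. (2026) and Wang et al. (2026). For log-linear policies, Kim et al. (2026) prove convergence of on-policy DPO above a coverage threshold, and remove the threshold with a separate experimental design. Coverage coefficients can be as large as the density ratio to the reference policy. Our bounds contain no such coefficient.

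**Last-Iterate Guarantees.** The closest work is Liu et al. (2024), who introduced *uniform last-iterate* guarantees as a strengthening of uniform-PAC bounds (Dann et al., 2017). They obtained them for multi-armed bandits, linear bandits and tabular MDPs, and showed that optimism can fail to provide them. They measure the gap of the chosen action or deterministic policy. We measure the gap of the deployed response distribution, as the RLHF objective does. To our knowledge, no guarantee of this type was known under a GEC condition.

**Sources of the Technique.** Sampling from a value-biased posterior is Feel-Good Thompson Sampling (Zhang, 2021), also used by Zhong et al. (2022) and analyzed with high probability by Li et al. (2026). Querying a running average is the idea behind anytime online-to-batch conversion (Cutkosky, 2019) and a reduction for games by Cai et al. (2025). Mixture updates of policies go back to Kakade and Langford (2002). The new step here is that averaged sampling supplies exactly the error term in the GEC. Our second algorithm combines the optimistic policy of Zhao et al. (2025) with policy certificates (Dann et al., 2019) and the mixing used in conservative exploration (Li et al., 2023).

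## 3 Background

**Preference Feedback.** Prompts $x\sim\nu$ and responses $y$ lie in finite sets. A comparison is a triple $z=(x,y,y')$. Its label $o\in\{0,1\}$ equals $1$ with probability $\sigma(r(x,y)-r(x,y'))$, where $\sigma$ is the logistic function and the reward $r$ is unknown. Fix a reference policy $\pi_{\rm ref}$ with full support and $\beta\in(0,1]$. The objective is the concave function

$$
\mathcal J(\pi)=\mathbb E_{x\sim\nu,\,y\sim\pi}\Big[r(x,y)-\beta\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}\Big].
$$

Its maximizer is $\pi^*\propto\pi_{\rm ref}\,e^{r/\beta}$. The *gap* of a policy is $\Delta(\pi)=\mathcal J(\pi^*)-\mathcal J(\pi)$.

**Online Protocol.** For a policy $\mu$, we write $z\sim\mu$ when $x\sim\nu$ and, independently given $x$, $y\sim\mu(\cdot\mid x)$ and $y'\sim\pi_{\rm ref}(\cdot\mid x)$. At iteration $t$, the learner deploys $\pi_t$ and observes $z_t\sim\pi_t$ with its label $o_t$. The regret is $\mathcal R(T)=\sum_{t\le T}\Delta(\pi_t)$. As in the proof of the SELM theorem, the reference stays fixed and expectations over $\nu$ are available to the learner.

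**Implicit Rewards.** A policy $\pi$ defines a reward and a reward difference,

$$
r_\pi(x,y)=\beta\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)},\qquad g_\pi(z)=r_\pi(x,y)-r_\pi(x,y').
$$

It also defines a label model $P_\pi(1\mid z)=\sigma(g_\pi(z))$. The true labels follow $P_{\pi^*}$. The log-likelihood $\ell_t(\pi)=\sum_{s\le t}\log P_\pi(o_s\mid z_s)$ is the negative of the summed DPO loss.

Throughout, $\Pi$ is a finite policy class with $|\Pi|\ge2$, $\delta\in(0,1)$, and $L=\log(2|\Pi|/\delta)>1$. We write $u_+=\max\{u,0\}$.

## 4 Averaged Self-Exploration

### 4.1 Matching the Data to the Complexity Measure

Up to scaling and an additive constant, the optimism term of SELM is

$$
V(\pi)=-\mathbb E_{x\sim\nu,\,y'\sim\pi_{\rm ref}}[r_\pi(x,y')].
$$

We use two measures of how wrong a model $\pi$ is:

$$
\mathcal E(\pi)=\mathbb E_{z\sim\pi}[g_\pi(z)-g_{\pi^*}(z)],\qquad D(\mu,\pi)=\mathbb E_{z\sim\mu}\big[(g_\pi(z)-g_{\pi^*}(z))^2\big].
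$$

The first is the amount by which $\pi$ overrates its own responses. The second is its squared error on the responses of $\mu$. Appendix A shows that

$$
V(\pi)-V(\pi^*)=\mathcal E(\pi)-\Delta(\pi). \tag{2}
$$

Thus a policy that claims at least the optimal value has gap at most $\mathcal E(\pi)$.

A GEC condition bounds $\sum_t\mathcal E(\rho_t)$ in terms of $\sum_{s<t}D(\rho_s,\rho_t)$. Optimistic methods control this double sum by deploying every $\rho_s$ in full. We instead use the linearity of $D$ in its first argument. With $\Lambda_t=\sum_{s\le t}\lambda_s$, the policy (1) satisfies

$$
\Lambda_tD(\pi_t,\pi)=\sum_{s\le t}\lambda_sD(\rho_s,\pi). \tag{3}
$$

So the error of a candidate on the *next* comparison already accounts for all earlier candidates. Sampling candidates by exponential weights controls the sum of these one-step errors. The choice $\lambda_t\approx t^{-1/2}$ keeps $\lambda_t\Lambda_t$ bounded, which lets one inequality serve all iterations.

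### 4.2 Algorithms

**Algorithm 1 (Averaged Self-Exploration).** The inputs are $\Pi$, $\pi_{\rm ref}$ and weights $\lambda_t>0$. Set $\Lambda_0=0$ and $\pi_0=\pi_{\rm ref}$. For $t=1,2,\ldots$:

1. Draw $\rho_t\in\Pi$ from $q_t(\pi)\propto\exp\big(\tfrac12\ell_{t-1}(\pi)+\Lambda_{t-1}V(\pi)\big)$.
2. Deploy $\pi_t=(1-\lambda_t/\Lambda_t)\,\pi_{t-1}+(\lambda_t/\Lambda_t)\,\rho_t$.
3. Observe $z_t\sim\pi_t$ and its label.

Up to an additive constant, the exponent in step 1 is half the SELM objective, with summed DPO loss and optimism coefficient $2\beta\Lambda_{t-1}$. To answer a prompt, $\pi_t$ picks one stored candidate at random and samples from it.

The second algorithm is for classes in which the gap of a policy can be bounded from data. It uses the centered rewards $f_\pi(x,y)=r_\pi(x,y)-\mathbb E_{y'\sim\pi_{\rm ref}(\cdot\mid x)}[r_\pi(x,y')]$.

**Algorithm 2 (Certified Self-Exploration).** For $t=1,2,\ldots$:

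1. Let $\mathcal C_t=\{\pi\in\Pi:\ell_{t-1}(\pi)\ge\max_{\pi'\in\Pi}\ell_{t-1}(\pi')-2L\}$. Define pointwise $\bar f_t=\max_{\pi\in\mathcal C_t}f_\pi$ and $w_t=\bar f_t-\min_{\pi\in\mathcal C_t}f_\pi$.
2. Let $\rho_t\propto\pi_{\rm ref}\,e^{\bar f_t/\beta}$ and $U_t=\mathbb E_{x\sim\nu,\,y\sim\rho_t}[w_t(x,y)^2]/(2\beta)$.
3. Let $u_t=\min_{s\le t}U_s$, attained at $s(t)$. Set $p_t=u_t/U_t$, with $0/0=1$.
4. Deploy $\pi_t=p_t\rho_t+(1-p_t)\rho_{s(t)}$, and observe $z_t\sim\pi_t$ and its label.

## 5 Analysis

### 5.1 Every Iterate is Near-Optimal

The assumption and the complexity measure are those of Zhang et al. (2024).

**Assumption 5.1.** We have $\pi^*\in\Pi$, and $|\log(\pi(y\mid x)/\pi_{\rm ref}(y\mid x))|\le R_{\max}$ for all $\pi\in\Pi$ and all $x,y$.

Put $B=\beta R_{\max}$ and $\kappa=e^{2B}$. Then $|r_\pi|\le B$ on $\Pi$, and $\kappa\le e^{2R_{\max}}$.

**Definition 5.2 (Preference-based GEC).** The coefficient $d_{\rm PGEC}(T)$ is the least $d$ such that all $\rho_1,\ldots,\rho_T\in\Pi$ satisfy

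$$
\sum_{t\le T}\mathcal E(\rho_t)\le\Big(d\sum_{s<t\le T}D(\rho_s,\rho_t)\Big)^{1/2}+4\beta\sqrt{dT}. \tag{4}
$$

This is their inequality multiplied by $\beta$. Their display prints the earlier index inside the squared error. We use the standard GEC form, in which the current model is evaluated on earlier data, since that is the quantity their likelihood argument controls.

**Theorem 5.3.** *Let Assumption 5.1 hold and let $d\ge\max\{1,d_{\rm PGEC}(T)\}$. Run Algorithm 1 with*

$$
\lambda_t=\min\Big\{\frac1{16B},\frac\eta{\sqrt t}\Big\},\qquad\eta=\frac1{50}\sqrt{\frac L{\kappa d}}.
$$

*With probability at least $1-\delta$, both of the following hold:*

$$
\Delta(\pi_t)\le600\sqrt{\frac{\kappa dL}{t}}\qquad\text{for all }t\le T, \tag{5}
$$

$$
\sum_{s=t+1}^T\big(\mathcal J(\pi_{s-1})-\mathcal J(\pi_s)\big)_+\le600\sqrt{\frac{\kappa dL}{t}}\qquad\text{for all }L\le t\le T. \tag{6}
$$

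The proof is in Appendix B. Summing (5) gives $\mathcal R(T)\le1200\sqrt{\kappa dLT}$. For $d_{\rm PGEC}\ge1$, this implies the SELM bound of order $\sqrt{d_{\rm PGEC}\,e^{2R_{\max}}T\log(|\Pi|/\delta)}$. Beyond regret, (5) says that no policy with gap above $\varepsilon$ is deployed after the first $O(\kappa dL/\varepsilon^2)$ iterations. Inequality (6) says that training is nearly monotone.

Neither the algorithm nor the high-probability event depends on $T$. If $d$ bounds the coefficient at infinitely many horizons, (5) therefore holds for all $t\ge1$. Appendix B also extends the theorem to an unknown prompt distribution and to the sequential extrapolation coefficient.

### 5.2 Certificates Give a Fast Rate at Every Iterate

The eluder dimension $\dim_E(\varepsilon)$ of $\{f_\pi:\pi\in\Pi\}$ (Russo and Van Roy, 2013) is the greatest length of a sequence of pairs $(x_i,y_i)$ with the following property. For some $\varepsilon'\ge\varepsilon$ and each $i$, two functions in the class differ by more than $\varepsilon'$ at $(x_i,y_i)$, while their squared differences at the earlier pairs sum to at most $\varepsilon'^2$.

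**Theorem 5.4.** *Let Assumption 5.1 hold and put $d_t=\max\{1,\dim_E(4B/\sqrt t)\}$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $t\ge1$, both $\Delta(\pi_t)\le2u_t$ and*

$$
\max\{\,t\,\Delta(\pi_t),\ \mathcal R(t)\,\}\le\frac{640\,\kappa\,d_tL\,(1+\log t)}{\beta}.
$$

The proof is in Appendix C. The regret bound has the logarithmic form of Zhao et al. (2025). The new conclusion is that each deployed policy obeys the corresponding $\tilde O(1/t)$ bound. The certificate $2u_t$ is observable and never increases, and the algorithm does not need to know $d_t$. For log-linear policies with bounded $d$-dimensional features and parameters, the differences $f_\pi-f_{\pi'}$ are linear in the centered features, so $d_t=\tilde O(d)$ (Russo and Van Roy, 2013).

### 5.3 The Rate is Optimal

**Theorem 5.5.** *Let $d\ge1$, let $k,T$ be positive integers with $dk^2\le T\le2^{k/2}/16$, and let $\beta=1/(2k+2)$. There are $\nu$, $\pi_{\rm ref}$ and $\Pi$ with $|\Pi|=2^k$ and $B=2$ such that $d_{\rm PGEC}(T)\le d$ for every choice of $\pi^*\in\Pi$, and the following holds. For any algorithm that adaptively chooses both responses in $T$ comparisons and returns any policy $\hat\pi$, some $\pi^*\in\Pi$ gives*

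$$
\mathbb P\Big(\Delta(\hat\pi)\ge\tfrac1{100}\sqrt{dk/T}\Big)\ge\tfrac12 .
$$

Hence (5) is tight up to a constant when $B$ and $\delta$ are fixed. Taking $\hat\pi$ to be the average of the deployed policies gives the matching lower bound on regret. The theorem allows $k$ and $1/\beta$ to be of order $\log T$. So the fast rate of Theorem 5.4 cannot hold with $d_{\rm PGEC}$ in place of the eluder dimension.

### 5.4 Deploying Single Models is Not Enough

Call an algorithm *proper* if it always deploys $\pi_t\in\Pi\cup\{\pi_{\rm ref}\}$, draws the first response from $\pi_t$, and draws the second from one of $\pi_{\rm ref},\pi_1,\ldots,\pi_t$. This covers the theoretical SELM algorithm over $\Pi$ with any tuning, as well as posterior sampling without averaging.

**Theorem 5.6.** *For each integer $K\ge16$ and $T=K^4$, there are $\beta$, $\nu$, $\pi_{\rm ref}$ and $\Pi$ with $|\Pi|=K(K-1)$ and $B=2$ such that $d_{\rm PGEC}(T)\le52$ for every choice of $\pi^*\in\Pi$, and the following holds. For any proper algorithm, some $\pi^*\in\Pi$ gives*

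$$
\mathbb P\Big(\max_{t\le T}\sqrt t\,\Delta(\pi_t)\ge\tfrac1{12}|\Pi|^{1/4}\Big)\ge\tfrac14 .
$$

On the same instances, Algorithm 1 keeps this maximum at $O(\sqrt{\log(|\Pi|/\delta)})$. Theorem 5.3 therefore cannot be obtained by a sharper analysis of SELM itself. Both lower bounds are proved in Appendix D.

## 6 Conclusion & Future Work

The assumptions behind the SELM regret bound suffice to make every deployed policy near-optimal, at the best rate available even to a learner judged only on its final output. Two changes achieve this: sampling from the optimistic objective, and deploying an average of the samples. With bounded eluder dimension, certificates give the same strengthening of logarithmic regret.

These results are statistical. We have not run experiments or optimized constants, and the factor $\kappa$ remains. Algorithm 1 assumes exact sampling over $\Pi$, stores its candidates, and needs an upper bound on $d_{\rm PGEC}$. Relaxing these requirements is a natural next step.

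## A Derivations in Section 4.1 and Basic Tools

The difference $r-r_{\pi^*}$ depends only on $x$. Hence every policy $\pi$ satisfies

$$
\Delta(\pi)=\mathbb E_{x\sim\nu,\,y\sim\pi}[r_\pi-r_{\pi^*}]=\beta\,\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi^*(\cdot\mid x)\big). \tag{7}
$$

In $\mathcal E(\pi)$, the terms involving $y$ give (7), and those involving $y'$ give $V(\pi)-V(\pi^*)$. This proves (2).

For $\pi\in\Pi$, we have $0\le\Delta(\pi)\le2B$, $|\mathcal E(\pi)|\le4B$ and $D(\mu,\pi)\le16B^2$. Also $B^2\le\kappa/7$, because $B\le e^{B-1}$.

We use Ville's inequality: a nonnegative supermartingale $W_t$ with deterministic $W_0>0$ satisfies $\mathbb P(\sup_tW_t\ge W_0/\delta)\le\delta$. We also need a standard Hellinger estimate.

**Lemma A.1.** *For every $\pi\in\Pi$ and every $z$,*

$$
\mathbb E_{o\sim P_{\pi^*}(\cdot\mid z)}\sqrt{\frac{P_\pi(o\mid z)}{P_{\pi^*}(o\mid z)}}\le1-\frac{(g_\pi(z)-g_{\pi^*}(z))^2}{40\kappa}.
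$$

*Proof.* Let $\varphi=\arcsin\sqrt\sigma$. The left side equals $\cos u$, where $u=\varphi(g_\pi(z))-\varphi(g_{\pi^*}(z))$. Since $|u|$ is at most a right angle, $\cos u\le1-0.4u^2$. On $[-2B,2B]$, we have $(\varphi')^2=\sigma'/4\ge1/(16\kappa)$. The mean value theorem completes the proof. ∎

## B Proof of Theorem 5.3

We first extend (4) to weighted sequences.

**Lemma B.1.** *For any $\rho_1,\ldots,\rho_n\in\Pi$ and $\omega_1,\ldots,\omega_n\ge0$,*

$$
\sum_i\omega_i\,\mathcal E(\rho_i)_+\le\Big(d\sum_{i\le j}\omega_i\omega_jD(\rho_i,\rho_j)\Big)^{1/2}+4\sqrt{\frac{\kappa d}T}\sum_i\omega_i .
$$

*Proof.* Deleting the indices with $\mathcal E(\rho_i)\le0$ leaves the left side unchanged and does not increase the right side. If no weight remains, we are done. Otherwise, by homogeneity, assume $\sum_i\omega_i=1$.

Draw $T$ indices independently from $\omega$, sort them in nondecreasing order, and apply (4) to the resulting policies. The left side of (4) has expectation $T\sum_i\omega_i\mathcal E(\rho_i)$. Each of the $\binom T2$ unordered pairs of draws contributes at most $2\sum_{i\le j}\omega_i\omega_jD(\rho_i,\rho_j)$ in expectation to the double sum. Apply Jensen's inequality to the square root, divide by $T$, and use $\beta\le\sqrt\kappa$. ∎

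**Step 1: a supermartingale.** For $\pi\in\Pi$, define

$$
h_t(\pi)=\frac1{40\kappa\Lambda_t}\sum_{s<t}\lambda_sD(\rho_s,\pi),\qquad a_t(\pi)=\lambda_t\Delta(\pi)+h_t(\pi),\qquad b_t(\pi)=\lambda_t\,\mathcal E(\pi)_+ .
$$

These functions are determined by the history $\mathcal H_{t-1}$ before $\rho_t$ is drawn. Since $\lambda_t\le1/(16B)$, the bounds in Appendix A give $0\le a_t\le1$ and $0\le b_t\le1/4$. Let

$$
Z_t=\sum_{\pi\in\Pi}\exp\Big(\tfrac12\big(\ell_t(\pi)-\ell_t(\pi^*)\big)+\Lambda_t\big(V(\pi)-V(\pi^*)\big)\Big).
$$

Then $Z_0=|\Pi|$, and the term $\pi=\pi^*$ gives $Z_t\ge1$. By the definition of $q_t$,

$$
\frac{Z_t}{Z_{t-1}}=\mathbb E_{\pi\sim q_t}\Big[\sqrt{P_\pi(o_t\mid z_t)/P_{\pi^*}(o_t\mid z_t)}\;e^{\lambda_t(V(\pi)-V(\pi^*))}\Big].
$$

Given $\mathcal H_{t-1}$ and $\rho_t$, Lemma A.1 bounds the expectation of the square root by $e^{-D(\pi_t,\pi)/(40\kappa)}$. By (3), this is at most $e^{-h_t(\pi)}$. Together with (2), we obtain

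$$
\mathbb E\big[Z_t/Z_{t-1}\mid\mathcal H_{t-1},\rho_t\big]\le\mathbb E_{q_t}\big[e^{b_t-a_t}\big]. \tag{8}
$$

The right side does not depend on $\rho_t$.

For $u,v\in[0,1]$, we have $e^{u-v}\le e^u+e^{-v}-1\le1+2u-v/2$. Put $m_t=\mathbb E_{q_t}[a_t/2-2b_t]$. The choices $(u,v)=(b_t,a_t)$ and $(u,v)=(a_t/4,4b_t)$ give

$$
\mathbb E_{q_t}\big[e^{b_t-a_t}\big]\le1-m_t,\qquad\mathbb E_{q_t}\big[e^{a_t/4-4b_t}\big]\le1+m_t .
$$

Since $\rho_t\sim q_t$ and $(1-m_t)(1+m_t)\le1$, the process

$$
W_t=Z_t\exp\Big(\sum_{s\le t}\big(a_s(\rho_s)/4-4b_s(\rho_s)\big)\Big)
$$

is a nonnegative supermartingale. With probability at least $1-\delta$, we have $W_t\le e^L$ for all $t$. We work on this event, and the rest of the proof is deterministic.

Write $I=\sum_{t\le T}h_t(\rho_t)$. Since $Z_T\ge1$,

$$
\sum_{t\le T}\lambda_t\Delta(\rho_t)+I\le4L+16\sum_{t\le T}\lambda_t\,\mathcal E(\rho_t)_+ . \tag{9}
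$$

**Step 2: the double sum.** We have $\lambda_t\le\eta/\sqrt t$ and $\Lambda_t\le2\eta\sqrt t$. Therefore

$$
\sum_{s<t\le T}\lambda_s\lambda_tD(\rho_s,\rho_t)=40\kappa\sum_{t\le T}\lambda_t\Lambda_th_t(\rho_t)\le80\kappa\eta^2I. \tag{10}
$$

Now consider the diagonal terms $\lambda_t^2D(\rho_t,\rho_t)$. If $\rho_t=\rho_s$ for some $s<t$, such a term is at most $\lambda_s\lambda_tD(\rho_s,\rho_t)$, because the weights are nonincreasing. These terms together contribute at most the left side of (10).

The remaining indices are first occurrences, and there are at most $|\Pi|$ of them. They contribute at most

$$
16B^2\eta^2\sum_{j\le|\Pi|}\frac1j\le32B^2\eta^2L\le160\kappa\eta^2L .
$$

Hence $\sum_{s\le t\le T}\lambda_s\lambda_tD(\rho_s,\rho_t)\le160\kappa\eta^2(I+L)$.

**Step 3: the weighted gaps.** Lemma B.1 and the inequality $16\sqrt{uv}\le u+64v$ give

$$
\begin{aligned}
16\sum_{t\le T}\lambda_t\,\mathcal E(\rho_t)_+
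&\le16\sqrt{160\kappa d\eta^2(I+L)}+128\eta\sqrt{\kappa d}\\
&\le I+L+10240\,\kappa d\eta^2+128\eta\sqrt{\kappa d}.
\end{aligned}
$$

By the choice of $\eta$, the last two terms equal $4.096L$ and $2.56\sqrt L$. Substituting into (9) cancels $I$ and leaves

$$
\sum_{t\le T}\lambda_t\Delta(\rho_t)\le11.7L\le12L. \tag{11}
$$

**Step 4: the deployed policies.** The gap is convex and nonnegative. Thus, for every $t\le T$,

$$
\Delta(\pi_t)\le\frac1{\Lambda_t}\sum_{s\le t}\lambda_s\Delta(\rho_s)\le\frac{12L}{\Lambda_t}.
$$

Concavity of $\mathcal J$ also gives

$$
\mathcal J(\pi_{s-1})-\mathcal J(\pi_s)\le\frac{\lambda_s}{\Lambda_s}\big(\mathcal J(\pi_{s-1})-\mathcal J(\rho_s)\big)\le\frac{\lambda_s}{\Lambda_s}\Delta(\rho_s).
$$

By (11), the left side of (6) is therefore at most $12L/\Lambda_t$ as well.

If $t\ge L$, then $\eta/\sqrt t\le1/(50\sqrt\kappa)\le1/(16B)$. So $\Lambda_t\ge t\lambda_t=\eta\sqrt t$, which proves (5) and (6) for these $t$. If $t<L$, then (5) follows from $\Delta(\pi_t)\le2B\le\sqrt\kappa$. ∎

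**Remark B.2 (Unknown prompt distribution).** In Algorithm 1, replace $\Lambda_{t-1}V(\pi)$ by $-\sum_{s<t}\lambda_sr_\pi(x_s,y'_s)$. If also $d\ge1+\log T$, Theorem 5.3 holds with $2\kappa$ in place of $\kappa$.

To see this, make the same replacement in $Z_t$. The variable $r_{\pi^*}(x_t,y_t')-r_\pi(x_t,y_t')$ lies in $[-2B,2B]$ and has mean $V(\pi)-V(\pi^*)$. First average over the label using Lemma A.1, whose right side lies in $[0,1]$. Cauchy–Schwarz and Hoeffding's lemma then bound the expected one-step factor for $\pi$ by

$$
\exp\Big(-\frac{D(\pi_t,\pi)}{80\kappa}+\lambda_t\big(V(\pi)-V(\pi^*)\big)+4B^2\lambda_t^2\Big).
$$

So (8) holds with $2\kappa$ and an extra factor $e^{4B^2\lambda_t^2}$. This adds at most $16B^2\eta^2(1+\log T)\le0.01L$ to (9), and the bound $12L$ in (11) still holds.

**Remark B.3 (Sequential extrapolation).** The proof uses (4) only with $4\beta$ enlarged to $4\sqrt\kappa$. By Cauchy–Schwarz, that weaker inequality holds whenever all sequences in $\Pi$ satisfy

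$$
\sum_{t\le T}\frac{\mathcal E(\rho_t)^2}{\max\{B^2,\sum_{s<t}D(\rho_s,\rho_t)\}}\le d .
$$

This is the sequential extrapolation condition of Xie et al. (2024) with a fixed reference sampler.

## C Proof of Theorem 5.4

**Step 1: confidence sets.** Averaging $g_\pi(x,y,y')$ over $y'\sim\pi_{\rm ref}$ gives $f_\pi(x,y)$. By Lemma A.1 and Jensen's inequality, applied conditionally on the past and $(x_t,y_t)$, the exponential of

$$
\tfrac12\big(\ell_t(\pi)-\ell_t(\pi^*)\big)+\frac1{40\kappa}\sum_{s\le t}(f_\pi-f_{\pi^*})^2(x_s,y_s)
$$

is a supermartingale for each $\pi\in\Pi$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ this expression is at most $L$ for all $\pi$ and $t$.

On this event, $\pi^*\in\mathcal C_t$ for all $t$. Moreover, each $\pi\in\mathcal C_t$ has $\sum_{s<t}(f_\pi-f_{\pi^*})^2(x_s,y_s)\le80\kappa L$. Hence

$$
\sum_{s<t}(f_\pi-f_{\pi'})^2(x_s,y_s)\le\Gamma:=320\kappa L\qquad\text{for all }\pi,\pi'\in\mathcal C_t. \tag{12}
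$$

**Step 2: certificates.** We first bound the gap of the optimistic policy, as in Zhao et al. (2025). Fix a prompt and put $\xi=(\bar f_t-f_{\pi^*})/\beta\in[0,w_t/\beta]$. Since $\pi^*\propto\rho_te^{-\xi}$,

$$
\mathrm{KL}(\rho_t\|\pi^*)=\mathbb E_{\rho_t}[\xi]+\log\mathbb E_{\rho_t}[e^{-\xi}]\le\mathbb E_{\rho_t}[\xi+e^{-\xi}-1]\le\tfrac12\mathbb E_{\rho_t}[\xi^2].
$$

By (7), $\Delta(\rho_t)\le U_t$. Convexity then gives $\Delta(\pi_t)\le p_tU_t+u_t=2u_t$.

Since $\pi_t\ge p_t\rho_t$ pointwise, we also have $2u_t=2p_tU_t\le\mathbb E_{x\sim\nu,\,y\sim\pi_t}[w_t^2]/\beta$. As $u_t$ is nonincreasing,

$$
\max\{t\Delta(\pi_t),\mathcal R(t)\}\le2\sum_{s\le t}u_s\le\frac1\beta\sum_{s\le t}\mathbb E_{x\sim\nu,\,y\sim\pi_s}[w_s^2]. \tag{13}
$$

**Step 3: summing the widths.** This step is the counting argument of Russo and Van Roy (2013). Write $\hat w_s=w_s(x_s,y_s)\in[0,4B]$. Fix $\varepsilon\ge4B/\sqrt t$ and start with $\lfloor\Gamma/\varepsilon^2\rfloor+1$ empty lists.

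Process in order the iterations $s\le t$ with $\hat w_s>\varepsilon$. For each, choose two members of $\mathcal C_s$ that attain $\hat w_s$. By (12), their squared differences sum to at most $\varepsilon^2$ on some list. Append $(x_s,y_s)$ to that list. By the definition of the eluder dimension, no list grows beyond length $d_t$. So at most $(\Gamma/\varepsilon^2+1)d_t$ iterations have $\hat w_s>\varepsilon$. Bounding the count by $t$ for smaller $\varepsilon$, we obtain

$$
\sum_{s\le t}\hat w_s^2=\int_0^{4B}2\varepsilon\,\#\{s\le t:\hat w_s>\varepsilon\}\,d\varepsilon\le16B^2+d_t(\Gamma\log t+16B^2).
$$

Any random variable $X\in[0,1]$ satisfies $\mathbb E[e^{-X}]\le e^{-\mathbb E[X]/2}$. Apply this conditionally to $\hat w_s^2/(16B^2)$ and use Ville's inequality. With probability at least $1-\delta/2$, for all $t$,

$$
\sum_{s\le t}\mathbb E_{x\sim\nu,\,y\sim\pi_s}[w_s^2]\le2\sum_{s\le t}\hat w_s^2+32B^2L .
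$$

On both events, the right side is at most $640\kappa d_tL\log t+32B^2(1+d_t+L)\le640\kappa d_tL(1+\log t)$. Substituting into (13) completes the proof. ∎

## D Proofs of Theorems 5.5 and 5.6

Both constructions specify a family of rewards in $[-1,1]$ and take $\Pi$ to be their optimal policies. The implicit reward of such a policy is $r-\beta\log\mathbb E_{\pi_{\rm ref}}[e^{r/\beta}]$, so Assumption 5.1 holds with $B=2$.

At each prompt, the optimal regularized value is $\beta\log\mathbb E_{\pi_{\rm ref}}[e^{r/\beta}]$, and the value of any policy is at most its expected reward. Each prompt contributes a nonnegative amount to the gap.

**Lemma D.1.** *Partition $\Pi$ into $G_0,\ldots,G_N$. Suppose that $\mathcal E\le E_i$ on $G_i$, where $E_i\ge0$. Suppose also that $D(\pi',\pi)\ge\gamma_i>0$ for all $\pi,\pi'\in G_i$ and $i\ge1$. Then $d_{\rm PGEC}(T)\le d$ provided that*

$$
\sum_{i\ge1}\frac{2E_i^2}{\gamma_i}\le d\qquad\text{and}\qquad TE_0+\sum_{i\ge1}E_i\le4\beta\sqrt{dT}.
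$$

*Proof.* Take a sequence of length $T$ with $n_i$ terms in $G_i$. The left side of (4) is at most

$$
TE_0+\sum_{i\ge1}E_i+\sum_{i\ge1}E_i(n_i-1)_+ .
$$

The double sum in (4) is at least $\sum_{i\ge1}\gamma_i\binom{n_i}2\ge\frac12\sum_{i\ge1}\gamma_i(n_i-1)_+^2$. Cauchy–Schwarz now gives (4). ∎

### D.1 Proof of Theorem 5.5

**Construction.** Put $p=k/(16T)$ and $\varepsilon=\sqrt{dp/32}$. The hypotheses give $p\le1/32$ and hence $p\le\varepsilon\le1/4$.

The responses are $\bot$ and the strings in $\{0,1\}^k$. The reference gives mass $1/2$ to $\bot$ and $2^{-k-1}$ to each string. The reward is indexed by $\theta\in\{0,1\}^k$, and there are three kinds of prompt.

- The *target* prompt $x_0$ has probability $\varepsilon$. Response $\theta$ has reward $1$, and all others have reward $0$.
- The *hint* prompts $v\in\{0,1\}^k$ are equally likely and have total probability $p$. Every string has reward $(-1)^{\langle v,\theta\rangle}$, and $\bot$ has reward $0$.
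- One further prompt has the remaining probability and zero rewards.

**Complexity.** Let $\pi\ne\pi^*$. Then $\mathcal E(\pi)\le2\varepsilon+2p\le4\varepsilon$. The parities of $\pi$ and $\pi^*$ differ on half of the hint prompts. Whatever policy draws $y$, exactly one of $y,y'$ equals $\bot$ with probability $1/2$. When both events occur, $|g_\pi-g_{\pi^*}|=2$. Thus $D(\mu,\pi)\ge p$ for every $\mu$.

Apply Lemma D.1 with $G_0=\{\pi^*\}$, $E_0=0$ and $G_1=\Pi\setminus G_0$. Its conditions hold because $32\varepsilon^2/p=d$ and $\beta\sqrt{dT}\ge k/(2k+2)\ge\varepsilon$.

**Lower bound.** Draw $\theta$ uniformly. Consider an auxiliary run in which all labels at $x_0$ are fair coins. It can be coupled to agree with the real run unless one of its responses equals $\theta$.

By Markov's inequality, more than $k/2$ hint prompts occur with probability at most $1/8$. Otherwise, condition on the prompts and on the parities of $\theta$ at the hint prompts that occurred. Then $\theta$ is uniform on a set of size at least $2^{k/2}$ and is independent of the auxiliary run.

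In that run, some response equals $\theta$ with probability at most $2T2^{-k/2}\le1/8$. The output has $\hat\pi(\theta\mid x_0)>1/4$ with probability at most $4\cdot2^{-k/2}\le1/4$. Hence the real output has $\hat\pi(\theta\mid x_0)\le1/4$ with probability at least $1/2$.

The optimal value at $x_0$ is at least $1-\beta(k+1)\log2\ge1/2$. On the event just described,

$$
\Delta(\hat\pi)\ge\frac\varepsilon4\ge\frac1{100}\sqrt{\frac{dk}T}.
$$

The probability bound holds on average over $\theta$, so it holds for some $\theta$. ∎

### D.2 Proof of Theorem 5.6

**Construction.** Put $\tau=(2K)^{-5}=1/(32KT)$ and $\beta=1/(2K\log(1/\tau))$. The responses are $\bot,1,\ldots,K$. The reference gives mass $\tau$ to each number and the rest to $\bot$. There is a *rare* prompt of probability $1/K$ and a *common* prompt.

The reward is indexed by an ordered pair $(a,b)$ of distinct numbers. Response $a$ has reward $1$ at the rare prompt and $1/K$ at the common prompt. Response $b$ has reward $-1$ at the common prompt. All other rewards are zero. We call $a$ the *focus* of the corresponding policy.

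At either prompt, the focus has unnormalized Gibbs weight at least $\tau e^{1/(K\beta)}=1/\tau$. The other responses have total weight at most $1$. Hence each policy in $\Pi$ outputs its focus with probability at least $1-\tau$, and the optimal value at each prompt is at least $1/(2K)$.

Let $(a,b)$ be the true index. The common prompt alone shows that every $\pi\in\Pi\cup\{\pi_{\rm ref}\}$ satisfies

$$
\Delta(\pi)\ge\frac1{4K}\ \text{ unless }\pi\text{ has focus }a,\qquad\Delta(\pi)\ge\frac14\ \text{ if }\pi\text{ has focus }b. \tag{14}
$$

**Complexity.** Group the policies by their focus $j$. Under a policy with focus $j$, the pair $(y,y')$ equals $(j,\bot)$ except with probability at most $(K+1)\tau$. The exceptional pairs contribute at most $4(K+1)\tau\le1/T$ to $\mathcal E$. Evaluating $g_\pi-g_{\pi^*}$ at $(j,\bot)$ gives the following bounds.

| Focus $j$ | Error at rare prompt | Error at common prompt | $E$ | $\gamma$ |
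|---|---|---|---|---|
| $a$ (group $G_0$) | $0$ | $0$ | $1/T$ | not needed |
| $b$ | $1$ | $1+1/K$ | $2$ | $1/2$ |
| any other | $1$ | $1/K$ | $3/K$ | $1/(2K)$ |

Thus $\sum_{i\ge1}2E_i^2/\gamma_i\le16+36=52$ and $TE_0+\sum_{i\ge1}E_i\le6$. For $K\ge16$, we have $\beta\sqrt T=K/(10\log(2K))\ge0.4$, so $4\beta\sqrt{52T}\ge6$. Lemma D.1 gives $d_{\rm PGEC}(T)\le52$.

**Lower bound.** Draw $(a,b)$ uniformly, and consider an auxiliary run in which every label is a fair coin. This run is independent of $(a,b)$. Couple it to agree with the real run until a response in $\{a,b\}$ is drawn. Let $t_j$ be the first iteration up to $T$ at which the auxiliary run deploys a policy with focus $j$, or $\infty$ if there is none. We use three facts.

- By symmetry, $t_b\le t_a$ with probability at least $1/2$.
- At most $K/8$ foci occur in the first $K/8$ iterations. So $t_b\le K/8$ with probability at most $1/8$.
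- With probability at least $1-4T\tau\ge7/8$, the auxiliary run draws no response in $\{a,b\}$ before iteration $\min\{t_a,t_b\}$. Indeed, until then each sampler gives each of $a,b$ mass at most $\tau$.

Therefore, with probability at least $1/4$, we have $K/8<t_b\le t_a$, and the two runs deploy the same policies through iteration $\min\{t_b,T\}$.

If $t_b$ is finite, (14) gives $\sqrt{t_b}\,\Delta(\pi_{t_b})\ge\sqrt K/12$. Otherwise $t_a=\infty$ too, and (14) gives $\sqrt T\,\Delta(\pi_T)\ge K/4$. Both quantities are at least $|\Pi|^{1/4}/12$. Averaging over $(a,b)$ yields the required $\pi^*$. ∎
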